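# The Cost of Pairwise Symmetrization in Natural Gaussian Graphical Regression with Strong Mean Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodewise regression estimates every edge of a graphical model twice, and the two estimates are usually reconciled by an and-rule or an or-rule. We ask whether this step loses information in the natural covariate-adjusted model of Liu and Yu (2024), and find that it can lose a polynomial factor.

We consider $p$ responses, $q$ independent bounded covariates that are uniformly far from two-valued, and $n\gtrsim\log p$ observations, with $p\le q\le p^{O(1)}$. Each response has boundedly many nonzero coefficients, and the precision matrices are diagonally dominant. The mean coefficient matrix has singular values of order $\tau\ge1$ and absolute row and column sums $O(\tau)$. For covariate effects on the graph of size at most $b\le1$, we prove that the minimax squared error per node is of order
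$$\min\Big\{b^2,\ (\tau^{-2}+b^2)\frac{\log p}{n}\Big\}.$$
The second term is attained by best-subset nodewise regressions followed by a convex symmetrization that also uses regressions of nodes *outside* the edge. For $\tau\le\{n/\log(pq)\}^{1/2}$, estimators that rarely report an edge when its two endpoint regressions contain no responses cannot improve on $\min\{b^2,(\log p)/n\}$. The two rates can be as far apart as $(\log p/n)^2$ and $\log p/n$. The same rates hold for binary covariates when each response has a dominant covariate of its own.

## 1 Introduction

Gaussian graphical regression lets the conditional independence graph of responses $X\in\mathbb R^p$ vary with covariates $U\in\mathbb R^q$. In expression quantitative trait locus (eQTL) studies, the responses are gene expression levels and the covariates are genetic variants. The model is
$$X\mid U=u\sim N\big(\mu(u),\Omega(u)^{-1}\big),\qquad \Omega(u)=B_0+\sum_{h=1}^qu_hB_h,\tag{1}$$
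where all $B_h$ are symmetric and $B_1,\dots,B_q$ have zero diagonal. Zhang and Li (2023) take $\mu(u)=\Gamma u$. Liu and Yu (2024) make the natural parameter linear instead:
$$\Omega(u)\mu(u)=\Gamma u.\tag{2}$$
Their coefficients are ours with row $j$ divided by $[B_0]_{jj}$, up to sign. Under (2), each nodewise regression is linear in its parameters. Liu and Yu fit these regressions separately by a sparse-group lasso and keep the smaller of the two estimates of each entry $[B_h]_{jk}$.

Such rules go back to Meinshausen and Bühlmann (2006). Symmetry can also be imposed during fitting (Peng et al., 2009; Khare et al., 2015), or by combining local fits with matrix weights (Liu and Ihler, 2012). In well-conditioned models of bounded degree without covariates, the simple rules already attain the optimal rate. The literature on graphical regression has since added multi-task penalties (Zhang and Li, 2025) and positive definite parametrizations (Wang and Gao, 2025). For bounded degree, the guarantees known to us give squared error of order $\log(pq)/n$ per node. Liu and Yu match the rate that Zhang and Li obtain with known $\Gamma$, and leave its optimality open.

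We ask whether the two endpoint regressions are the right ones from which to estimate an edge. The question is specific to (2), under which the graph enters the mean. When covariates have strong effects on the mean, the answer is no. Suppose that variant $h$ acts on the mean through gene $h$. An accurate estimate of its effect on the edge between genes $j$ and $k$ then needs the regression of gene $h$ as well. Using that regression gives rates below $\log(pq)/n$.

Several ingredients come from elsewhere. Estimating dependence parameters through the mean is familiar in spatial autoregression (Kelejian and Prucha, 1998), and Zhang et al. (2025) use products of variants as instruments for a causal effect. Ni (2027), by contrast, identifies covariate-dependent latent graphs from second moments. Our inversion formula is the algebraic identity behind the Christoffel symbols of a Riemannian metric (do Carmo, 1992). Misra et al. (2020) used best-subset nodewise regression to avoid condition numbers in graphical models. Our contributions are the resulting symmetrization rule, the minimax rate as a function of mean strength, and the separation from pairwise rules.

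Section 2 explains the mechanism and Section 3 defines the estimator. Section 4 gives the upper and lower bounds, and Section 5 discusses their limits. The proofs are in the Supplemental Materials.

## 2 Collinearity in the Nodewise Regressions

Write $\omega_j=[B_0]_{jj}$, $D=\operatorname{diag}(\omega_1,\dots,\omega_p)$, $A_h=D^{-1}B_h$, $G=D^{-1}\Gamma$ and $U_0=1$. Under (1) and (2),
$$X_j=\sum_{h=1}^qG_{jh}U_h-\sum_{h=0}^q\sum_{k\ne j}[A_h]_{jk}U_hX_k+\varepsilon_j,\tag{3}$$
where $\varepsilon_j\sim N(0,1/\omega_j)$ is independent of $(U,X_{-j})$.

For motivation, take $q=p$, $B_0=I$ and $\Gamma=\tau I$, with $\tau$ large and $B_1,\dots,B_q$ small. Then $X_k\approx\tau U_k$, so the regressors $U_hX_k$ and $U_kX_h$ are both close to $\tau U_hU_k$. Regression $j$ determines the sum
$$s_j(h,k)=[B_h]_{jk}+[B_k]_{jh}$$
with standard error about $1/(\tau\sqrt n)$. It determines either summand only to about $1/\sqrt n$. Regression $k$ has the same difficulty. For distinct $j,k,h$, however, symmetry gives
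$$2[B_h]_{jk}=s_j(h,k)+s_k(h,j)-s_h(j,k).\tag{4}$$
All three terms on the right are accurately estimable. The last belongs to a regression in which $[B_h]_{jk}$ does not appear.

### 2.1 An Inversion Formula

In general, the leading part of the mean is $\Lambda u$, where $\Lambda=B_0^{-1}\Gamma$. For an array $C=(C_1,\dots,C_q)$ of $p\times p$ matrices, let $C^{(j)}$ be the $q\times p$ matrix whose $h$th row is the $j$th row of $C_h$. For a $q\times p$ matrix $Y$, define
$$S_\Lambda(Y)=Y\Lambda+(Y\Lambda)^\top .$$
The $j$th coordinate of $\sum_hu_hC_h\Lambda u$ equals $\frac12u^\top S_\Lambda(C^{(j)})u$. A single matrix $S_\Lambda(C^{(j)})$ does not in general determine $C^{(j)}$. For symmetric arrays, the $p$ matrices together determine $C$.

**Lemma 1.** *Let $\Lambda\in\mathbb R^{p\times q}$ have rank $p$ and smallest singular value $\sigma$. Let $a_1,\dots,a_p$ be the columns of $\Lambda^\top(\Lambda\Lambda^\top)^{-1}$. If every $C_h$ is symmetric and $S_j=S_\Lambda(C^{(j)})$, then*
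$$2[C_h]_{jk}=e_h^\top S_ja_k+e_h^\top S_ka_j-\sum_{m=1}^p\Lambda_{mh}\,a_j^\top S_ma_k.\tag{5}$$
*Consequently,*
$$\Big(\sum_h\|C_h\|_F^2\Big)^{1/2}\le\Big(\frac1\sigma+\frac{\|\Lambda\|_{\rm op}}{2\sigma^2}\Big)\Big(\sum_j\|S_j\|_F^2\Big)^{1/2},$$
$$|[C_h]_{jk}|\le\Big(\frac1\sigma+\frac{\|\Lambda e_h\|_1}{2\sigma^2}\Big)\max_m\|S_m\|_F .$$

Thus the additional regressions that matter are those of the responses whose means depend on covariate $h$.

## 3 Estimation

We observe $n$ independent copies of $(U,X)$ and estimate $B=(B_1,\dots,B_q)$. For a matrix, $\|\cdot\|_1$ denotes the sum of the absolute entries.

### 3.1 Nodewise Fits

For each $j$, fit (3) by least squares subject to having at most $d$ nonzero coefficients. Collect the estimates in $\hat G,\hat A_0,\dots,\hat A_q$, giving $\hat A_0$ unit diagonal and the other $\hat A_h$ zero diagonal. Let $1/\hat\omega_j$ be the mean squared residual of regression $j$. Set
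$$\hat B_h=\operatorname{diag}(\hat\omega_1,\dots,\hat\omega_p)\hat A_h,\qquad \hat\Lambda=\hat A_0^{-1}\hat G.$$

### 3.2 Symmetrization

Let $\mathcal C$ be the set of arrays of symmetric, zero-diagonal matrices with $\max_j\|C^{(j)}\|_1\le1$. Our estimator is
$$\tilde B\in\operatorname*{arg\,min}_{C\in\mathcal C}\ \max_{j}\ \big\|S_{\hat\Lambda}\big(C^{(j)}-\hat B^{(j)}\big)\big\|_F.\tag{6}$$
If a required inverse does not exist, set $\tilde B=0$. Problem (6) seeks a symmetric array that agrees with each nodewise fit in the directions where that fit is accurate.

### 3.3 Implementation

Problem (6) is a second-order cone program of polynomial size. The first stage needs $(pq)^{O(d)}$ least squares fits, so the whole procedure takes polynomial time for bounded $d$. Its only tuning parameter is $d$.

## 4 Theoretical Properties

Fix $K\ge2$. Unless stated otherwise, all constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $K$. Let $0<b\le1$ and $\tau\ge1$, and put
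$$\delta=\sqrt{\frac{\log(pq)}n},\qquad \mathcal L(B',B)=\frac1p\sum_{h=1}^q\|B_h'-B_h\|_F^2 .$$

**Assumption 1.** *The covariates are independent, with mean zero, variance one and $|U_h|\le K$. With $\kappa_h=\mathbb EU_h^3$, they satisfy*
$$v_h:=\mathbb EU_h^4-1-\kappa_h^2\ge1/K.$$

The number $v_h$ is the residual variance of $U_h^2$ after linear regression on $U_h$. It vanishes exactly when $U_h$ takes two values. Assumption 1 covers standardized uniform covariates and three-level genotypes with frequencies bounded away from zero. Proposition 1 below treats binary covariates.

**Assumption 2.** *For each $j$, the $j$th rows of $\Gamma,B_0,\dots,B_q$ have at most $d$ nonzero entries in total, and*
$$\|B^{(j)}\|_1\le b,\qquad \omega_j\le K,\qquad \omega_j-\sum_{k\ne j}|[B_0]_{jk}|-K\|B^{(j)}\|_1\ge1/K .$$

**Assumption 3.** *The absolute row and column sums of $\Gamma$ are at most $K\tau$, and $\Gamma\Gamma^\top\succeq(\tau/K)^2I$.*

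In particular $q\ge p$. No support is assumed known, and a covariate may affect both the mean and the graph.

**Assumption 4.** *We have $d\delta\le c_0$ for a sufficiently small constant $c_0>0$.*

For a given covariate distribution, let $\mathcal P(d,b,\tau)$ be the class of models (1)–(2) satisfying Assumptions 2 and 3.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-1/(pq)$,*
$$\mathcal L(\tilde B,B)\le C_1\,d\delta^2\big(\tau^{-2}+db^2\big),\tag{7}$$
$$\max_{h,j,k}\big|[\tilde B_h-B_h]_{jk}\big|\le C_1\sqrt d\,\delta\big(\tau^{-1}+\sqrt d\,b\big).\tag{8}$$

The sample size requirement does not involve $\tau$, although the nodewise designs become arbitrarily ill-conditioned as $\tau$ grows.

**Corollary 1.** *Under Assumptions 1–4, let $\zeta$ be the right side of (8). If every nonzero entry of $B$ exceeds $2\zeta$ in absolute value, then thresholding $\tilde B$ at $\zeta$ recovers the support of $B$ with probability at least $1-1/(pq)$.*

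The next theorem shows that both terms in (7) are needed.

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold, that $6\le d\le\sqrt p$ and $p\le q\le p^K$, and that $p$ exceeds a constant. For every estimator $B'$, there is a model in $\mathcal P(d,b,\tau)$ under which, with probability at least $1/2$,*
$$\mathcal L(B',B)\ge c_1\min\big\{b^2/d,\ d\delta^2(\tau^{-2}+b^2)\big\}.$$

The zero estimator has loss at most $b^2$. Combining this with Theorems 1 and 2 gives the rate.

**Corollary 2.** *Under the conditions of Theorem 2 with $d$ fixed, the minimax rate in probability over $\mathcal P(d,b,\tau)$ is*
$$\min\Big\{b^2,\ (\tau^{-2}+b^2)\frac{\log p}n\Big\},\tag{9}$$
*with constants depending only on $K$ and $d$.*

The term $b^2\delta^2$ remains as $\tau\to\infty$. Some changes in $B_0$ can be offset by changes in $\Gamma$ and $B$ that leave the mean unchanged, so only the covariance reveals them.

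To compare (9) with pairwise rules, we isolate a property that expresses reliance on the endpoints. For a law $P$ and $j\ne k$, let $P^{jk}$ be the law obtained by replacing $X_j$ and $X_k$ with $\tau U_j+Z_j$ and $\tau U_k+Z_k$. Here $Z_j,Z_k$ are independent standard normal variables, independent of everything else. Under $P^{jk}$, regressions $j$ and $k$ are correctly specified and involve no responses. The other regressions may be misspecified.

**Definition 1.** *An estimator $B'$ is* endpoint-calibrated *if, for every $P\in\mathcal P(d,b,\tau)$, every $j\ne k$ and every $h\ge1$, it returns $[B_h']_{jk}=0$ with probability at least $1-1/p$ under $P^{jk}$.*

The estimator of Liu and Yu has this property, with either the and-rule or the or-rule, when its penalties dominate the noise. It suffices that the $\ell_1$ penalties $\lambda_1$ on the covariates and $\lambda_2$ on the remaining regressors satisfy $\lambda_1\ge C\delta$ and $\lambda_2\ge C\tau\lambda_1$; see Section S1.3.

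**Theorem 3.** *Suppose that the conditions of Theorem 2 hold and that $\tau\le1/\delta$. There is a model in $\mathcal P(d,b,\tau)$ under which every endpoint-calibrated estimator $B'$ satisfies*
$$\mathcal L(B',B)\ge c_2\min\{b^2,\delta^2\}$$
*with probability at least $1/3$.*

For example, fix $d$ and take $b=\delta$ and $\tau=1/\delta$. Then $\tilde B$ has loss $O(\delta^4)$, while endpoint-calibrated estimators have worst-case loss at least of order $\delta^2$. In the model constructed for Theorem 3, each of them misses a fixed fraction of the effects with probability at least $1/3$. Corollary 1 recovers all the effects once $\delta$ is small.

Binary covariates need a modification, because $U_h^2=1+\kappa_hU_h$. In this case $\kappa_h$ is the sum of the two values of $U_h$. Redefine $\Lambda$ and $\hat\Lambda$ column by column as
$$\Lambda e_h=(B_0+\kappa_hB_h)^{-1}\Gamma e_h,\qquad \hat\Lambda e_h=(\hat A_0+\kappa_h\hat A_h)^{-1}\hat Ge_h,\tag{10}$$
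and omit the diagonal of $S_{\hat\Lambda}$ in (6).

**Proposition 1.** *Replace the condition on $v_h$ in Assumption 1 by the condition that every covariate takes two values. Restrict $\mathcal P(d,b,\tau)$ to models with $\|\Lambda-\tau[I,0]\|_{\rm op}\le\tau/4$. Then (7) holds for the modified estimator, and Theorems 2 and 3 and Corollary 2 hold for the restricted class.*

These results do not conflict with those of Liu and Yu, whose moment assumptions keep $\tau$ bounded. For bounded $\tau$ and $b\ge\delta$, (9) is their rate $\delta^2$. It is of smaller order whenever $\tau\to\infty$ and $b\to0$. No such gain is possible in the model of Zhang and Li, even with $\Gamma$ known, because there the law of $X-\Gamma U$ does not depend on $\Gamma$.

## 5 Discussion

In the natural model with strong mean effects, the symmetrization step can determine the rate of estimation. The gain comes from trusting the model at nodes outside the edge. Theorem 3 shows that this trust is unavoidable: an unmodeled interaction in the mean of a third gene can resemble an effect on the edge.

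The rank condition in Assumption 3 cannot simply be dropped from (8). Take $B_0=I$ and let $\Gamma$ be $\tau[I,0]$ with row $j$ set to zero. For distinct $j,k,h$, put $[B_h]_{jk}=t$ and $[B_k]_{jh}=-t$. Then $\mu(u)=\Gamma u$ for every small $t$. The divergence from $t=0$ is $O(t^2)$ per observation, however large $\tau$ is.

Three questions remain open. Our upper and lower bounds differ by factors of $d$ when the degree grows. We do not know whether a convex first stage can attain (9) for all $b$ and $\tau$. Finally, the upper bound uses independent covariates, so it does not cover variants in linkage disequilibrium.

# Supplemental Materials

## S1 Proofs

Write $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. A function of $(U,X)$ is identified with its vector of sample values. We begin with Lemma 1 and three auxiliary results.

*Proof of Lemma 1.* Put $C(x)=\sum_hx_hC_h$, so that
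$$x^\top S_my=[C(x)\Lambda y]_m+[C(y)\Lambda x]_m.$$
Let $z=\Lambda e_h$. Since $\Lambda a_k=e_k$, the three terms in (5) are
$$e_h^\top S_ja_k=[C_h]_{jk}+e_j^\top C(a_k)z,\qquad e_h^\top S_ka_j=[C_h]_{kj}+e_k^\top C(a_j)z,$$
$$\sum_mz_m\,a_j^\top S_ma_k=z^\top C(a_j)e_k+z^\top C(a_k)e_j.$$
Symmetry gives (5).

The matrix $[a_1,\dots,a_p]$ has operator norm $1/\sigma$. Let $s^2=\sum_j\|S_j\|_F^2$. As arrays indexed by $(h,j,k)$, the three terms have Euclidean norms at most $s/\sigma$, $s/\sigma$ and $\|\Lambda\|_{\rm op}s/\sigma^2$. This gives the first inequality. The second follows from (5) and $\|a_k\|_2\le1/\sigma$. ∎

**Lemma 2.** *Under Assumptions 2 and 3, for every $u\in[-K,K]^q$ the eigenvalues of $\Omega(u)$ lie in $[1/K,2K]$, and*
$$\|\mu(u)\|_\infty\lesssim\tau,\qquad\|\mu(u)-\Lambda u\|_\infty\lesssim b\tau.$$
*The singular values of $\Lambda=B_0^{-1}\Gamma$ are of order $\tau$, and its absolute row and column sums are $O(\tau)$.*

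*Proof.* Gershgorin's theorem gives the eigenvalue bounds. Looking at a largest coordinate of $x$ shows that $\|\Omega(u)x\|_\infty\ge\|x\|_\infty/K$. Hence the absolute row sums of $\Omega(u)^{-1}$ are at most $K$, and by symmetry so are its column sums. The claims follow from Assumption 3 and the identity
$$\mu(u)-\Lambda u=-B_0^{-1}\sum_{h\ge1}u_hB_h\,\mu(u).\qquad∎$$

**Lemma 3.** *Under Assumption 1, every polynomial $\pi(u)=\ell^\top u+u^\top Qu$ with $Q$ symmetric satisfies*
$$\|\ell\|_2+\|Q\|_F\lesssim\|\pi(U)\|_{L^2},\qquad\|\pi(U)\|_{L^4}\lesssim\|\pi(U)\|_{L^2}.$$

*Proof.* Let $W_h=U_h^2-1-\kappa_hU_h$. This variable is bounded, is orthogonal to $1$ and $U_h$, and has variance $v_h$. By independence,
$$\pi(U)=\operatorname{tr}Q+\sum_h(\ell_h+\kappa_hQ_{hh})U_h+\sum_hQ_{hh}W_h+2\sum_{h<l}Q_{hl}U_hU_l\tag{S1}$$
is an orthogonal expansion. The first claim follows from $v_h\ge1/K$ and $|\kappa_h|\le K$.

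Each of the three sums has $L^4$ norm at most a constant times the Euclidean norm of its coefficients. This follows from Hoeffding's inequality for the first two sums, and from the Hanson–Wright inequality (Rudelson and Vershynin, 2013) for the third. The triangle inequality gives the second claim. ∎

**Lemma 4** (Oliveira, 2016, Theorem 1.1). *Let $\mathcal F$ be an $m$-dimensional space of functions satisfying $\|f\|_{L^4}^2\le H\|f\|_{L^2}^2$. For an i.i.d. sample of size $n$ and $x\ge1$, with probability at least $1-2e^{-x}$,*
$$\|f\|_n^2\ge\Big(1-CH\sqrt{(m+x)/n}\Big)\|f\|_{L^2}^2\quad\text{for all }f\in\mathcal F,$$
*where $C$ is an absolute constant.*

### S1.1 Proof of Theorem 1

For regression $j$, let $c_{hk}=[\hat A_h-A_h]_{jk}$ for $0\le h\le q$, and let $g^\top$ be row $j$ of $\hat G-G$. The fitted residual is $\varepsilon_j+f_j$, where
$$f_j=\sum_{h=0}^q\sum_{k\ne j}c_{hk}U_hX_k-g^\top U.$$
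The coefficients of $f_j$ are supported on a set $T$ of at most $2d$ regressors.

There are at most $(pq)^{Cd}$ pairs $(j,T)$. All bounds below hold simultaneously for these pairs by union bounds, with constants chosen so that the total failure probability is at most $1/(pq)$. Put
$$\eta=\sqrt d\,\delta\,(1+\sqrt d\,b\tau).$$
The proof has four steps.

**Step 1**

We bound the prediction error by the standard best-subset argument (Raskutti et al., 2011). Let $P_T$ project onto the columns indexed by $T$. Given the design, $\omega_j\|P_T\varepsilon_j\|_2^2$ is chi-squared with at most $2d$ degrees of freedom. Thus
$$\max_{j,T}\|P_T\varepsilon_j\|_n\lesssim\sqrt d\,\delta.$$
The true coefficients are feasible, so $\|f_j\|_n^2\le2|\langle\varepsilon_j,f_j\rangle_n|$. It follows that
$$\|f_j\|_n\lesssim\sqrt d\,\delta,\qquad|\langle\varepsilon_j,f_j\rangle_n|\lesssim d\delta^2.\tag{S2}$$
Also $\big|\|\varepsilon_j\|_n^2-1/\omega_j\big|\lesssim\delta$. By Assumption 4,
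$$|\hat\omega_j/\omega_j-1|\lesssim\delta.\tag{S3}$$

**Step 2**

We bound $c$ using the noise in the responses. Let $\xi=X-\mu(U)$, $N_{hk}=U_h\xi_k$ and $Nc=\sum_{h,k}c_{hk}N_{hk}$.

The variables $U_0,\dots,U_q$ are orthonormal. By Lemma 2, the population Gram matrix of the $N_{hk}$ therefore has eigenvalues in $[1/(2K),K]$. By Bernstein's inequality, the sample Gram matrix differs from it by $O(\delta)$ entrywise. Since $\|c\|_1^2\le2d\|c\|_F^2$, Assumption 4 gives
$$\|Nc\|_n\asymp\|c\|_F.$$

Let $V_T\subset\mathbb R^n$ be spanned by the columns in $T$ after $X$ is replaced by $\mu(U)$, and let $\Pi_T$ project onto $V_T$. This space has dimension at most $2d$ and depends only on the covariates. Given the covariates, each $N_{hk}$ has independent centered Gaussian coordinates of bounded variance. Hence
$$\max_{T,h,k}\|\Pi_TN_{hk}\|_n\lesssim\sqrt d\,\delta.$$
Because $f_j-Nc\in V_T$,
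$$\|f_j\|_n\ge\|(I-\Pi_T)Nc\|_n\ge\|Nc\|_n-C\sqrt d\,\delta\|c\|_1\gtrsim\|c\|_F,$$
where the last inequality uses Assumption 4. With (S2), this yields
$$\|Nc\|_n\lesssim\sqrt d\,\delta,\qquad\|c\|_1\lesssim d\delta.\tag{S4}$$

**Step 3**

We bound the error in the directions visible in the mean. Let $c_+$ be the $q\times p$ matrix $(c_{hk})_{h\ge1}$. Replacing $X$ by $\Lambda U$ in $f_j$ gives
$$\pi_j(U)=\ell_j^\top U+U^\top c_+\Lambda U,$$
where $\ell_j^\top$ is row $j$ of
$$(\hat A_0-A_0)\Lambda-(\hat G-G)=\hat A_0\Lambda-\hat G.$$
By Lemma 2, (S2) and (S4),
$$\|\pi_j\|_n\le\|f_j\|_n+\|Nc\|_n+Cb\tau\|c\|_1\lesssim\eta.$$

For each $T$, the possible polynomials $\pi_j$ form a nonrandom space of dimension at most $2d$. Lemmas 3 and 4, with $x=Cd\log(pq)$, give $\|\pi_j\|_{L^2}\lesssim\eta$. The first part of Lemma 3 now gives
$$\|\ell_j\|_2+\|S_\Lambda(c_+)\|_F\lesssim\eta.\tag{S5}$$

The absolute row sums of $A_0-I$ are at most $1-K^{-2}$. By (S4) and Assumption 4, those of $\hat A_0-I$ are at most $1-K^{-2}/2$. Thus $\hat A_0^{-1}$ exists and has bounded absolute row sums. Since $\Lambda-\hat\Lambda=\hat A_0^{-1}(\hat A_0\Lambda-\hat G)$, (S5) implies
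$$\max_k\|e_k^\top(\hat\Lambda-\Lambda)\|_2\lesssim\eta.\tag{S6}$$

For any $q\times p$ matrix $Y$ and $p\times q$ matrix $R$, the triangle inequality gives
$$\|S_R(Y)\|_F\le2\|Y\|_1\max_k\|e_k^\top R\|_2.\tag{S7}$$
In particular, $\|S_\Lambda(B^{(j)})\|_F\lesssim b\tau$. We also have
$$\hat B^{(j)}-B^{(j)}=\hat\omega_jc_++(\hat\omega_j/\omega_j-1)B^{(j)}.$$
Therefore (S3)–(S5) give
$$\|S_\Lambda(\hat B^{(j)}-B^{(j)})\|_F\lesssim\eta,\qquad\|\hat B^{(j)}\|_1\lesssim1.\tag{S8}$$

**Step 4**

For every $C\in\mathcal C$, we have $\|C^{(j)}-\hat B^{(j)}\|_1\lesssim1$. By (S6) and (S7), replacing $\hat\Lambda$ with $\Lambda$ changes the objective in (6) by $O(\eta)$, uniformly on $\mathcal C$. The true array belongs to $\mathcal C$, so (S8) and the optimality of $\tilde B$ give
$$\max_j\|S_\Lambda(\tilde B^{(j)}-B^{(j)})\|_F\lesssim\eta.$$
The array $\tilde B-B$ is symmetric. Lemmas 1 and 2 give $\mathcal L(\tilde B,B)\lesssim\eta^2/\tau^2$ and an entrywise error $O(\eta/\tau)$. These are (7) and (8). ∎

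### S1.2 Proof of Theorem 2

We use the following consequence of the Gaussian divergence formula. If the eigenvalues of $\Omega$ and $\Omega'$ lie in $[1/2,2]$, then
$$\mathrm{KL}\big(N(\mu,\Omega^{-1})\,\|\,N(\mu',\Omega'^{-1})\big)\lesssim\|\Omega-\Omega'\|_F^2+\|\mu-\mu'\|_2^2.\tag{S9}$$
Below, $c>0$ is a sufficiently small constant.

**Step 1**

We construct a packing. Put $m=\lfloor d/3\rfloor-1$, $N=\lfloor p/(4m)\rfloor$ and $L=m^2N$. Then $m\asymp d$, $L\asymp pd$ and $\log N\asymp\log(pq)$.

Consider the matrices $H$ made of $m\times m$ blocks, each an $N\times N$ permutation matrix. Each has $L$ ones, with $m$ in every row and column. There are $(N!)^{m^2}\ge(N/e)^L$ of them. At most $2^LN^{L/2}$ share more than $L/2$ ones with a given matrix. For $N\ge(2e)^4$, greedy selection therefore gives a family $\mathcal H$ with
$$\log|\mathcal H|\ge\tfrac14L\log N,\qquad\|H-H'\|_F^2\ge L\quad(H\ne H').$$
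Write
$$T_H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.$$
Suppose that laws indexed by $\mathcal H$ have divergence at most $(\log|\mathcal H|)/(4n)$ per observation from a common law. By Fano's inequality, every procedure for selecting $H$ then errs with probability at least $1/2$ under one of them.

**Step 2**

Take $B_0=I$, $\Gamma=\tau[I,0]$ and $B_1=tT_H$, padded with zeros. Let all other $B_h$ vanish, and set $t=c\min\{\delta/\tau,b/d\}$. For small $c$ we have $mt\le b$ and $Kmt\le1/8$, so these models belong to $\mathcal P(d,b,\tau)$.

Here $\mu(U)-\Gamma U=-U_1\Omega(U)^{-1}B_1\Gamma U$, whose expected squared norm is $O(\tau^2t^2L)$. By (S9), the divergence from the model with $t=0$ is $O(\tau^2t^2L)=O(c^2\delta^2L)$. Fano's inequality applies.

Distinct models are separated in loss by at least $2t^2L/p$. This gives a lower bound of order
$$\min\{d\delta^2/\tau^2,\ b^2/d\}.\tag{S10}$$

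**Step 3**

Now let $t=c\delta$, $\beta=b/(8K)$ and $R_H=I+tT_H$, with $c$ small enough that $mt\le1/8$. On the first $4mN$ responses, set
$$\Omega(u)=\begin{pmatrix}1&\beta u_1\\\beta u_1&1\end{pmatrix}\otimes R_H,\qquad\Gamma=\tau[I_2\otimes R_H,\,0].$$
Given $U$, let each remaining response $X_j$ be an independent $N(\tau U_j,1)$ variable.

Each row has at most $3(m+1)\le d$ nonzero coefficients. Moreover, $\|B^{(j)}\|_1\le9\beta/8\le b$, the dominance margin exceeds $1/2$, and Assumption 3 holds. These models therefore belong to $\mathcal P(d,b,\tau)$.

The factor $R_H$ cancels from $\Omega(u)^{-1}\Gamma u$, so the mean does not depend on $H$ or $t$. By (S9), the divergence from $t=0$ is $O(t^2L)$, and Fano's inequality applies again. Since
$$B_1=\beta\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes R_H,$$
distinct models are separated in loss by at least $4\beta^2t^2L/p$. This gives a lower bound of order $db^2\delta^2$.

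The larger of this bound and (S10) is at least a constant times the bound in the theorem. ∎

### S1.3 Proof of Theorem 3

Take $B_0=I$, $\Gamma=\tau[I,0]$ and $t=c\min\{b,\delta\}$. Choose $\lfloor p/3\rfloor$ disjoint triples $(j,k,h)$ in $\{1,\dots,p\}$. For each triple, set
$$[B_h]_{jk}=t,\qquad[B_k]_{jh}=[B_j]_{kh}=-t,$$
together with the symmetric entries. All other entries of $B$ are zero. For small $c$, the resulting law $P$ belongs to $\mathcal P(d,b,\tau)$.

Fix a triple. The laws $P$ and $P^{jk}$ have the same marginal for the covariates and the responses other than $X_j,X_k$. Given these variables, $(X_j,X_k)$ has mean $m_0=\tau(U_j,U_k)^\top$ and identity precision under $P^{jk}$. Under $P$, its precision $J$ and mean $m_1$ satisfy
$$J=\begin{pmatrix}1&tU_h\\tU_h&1\end{pmatrix},\qquad Jm_1=\begin{pmatrix}\tau U_j+tU_kX_h\\\tau U_k+tU_jX_h\end{pmatrix}.$$
Subtracting $Jm_0$ gives
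$$J(m_1-m_0)=t\,(X_h-\tau U_h)\,(U_k,U_j)^\top.$$
Lemma 2, with $2t$ in place of $b$, shows that $\mathbb E(X_h-\tau U_h)^2\lesssim1+t^2\tau^2$. This is bounded because $\tau\delta\le1$. By (S9), for small $c$,
$$n\,\mathrm{KL}(P\,\|\,P^{jk})\le Cnt^2\le\tfrac14\log p.$$

Let $E$ be the event $[B_h']_{jk}\ne0$. It has probability at most $1/p$ under $P^{jk}$. Applying the data processing inequality to its indicator gives
$$\mathbb P_P(E)\log p-\log2\le\tfrac14\log p.$$
Thus $\mathbb P_P(E)\le1/2$ for $p\ge16$.

The expected fraction of triples in which $[B_h]_{jk}$ is estimated as zero is therefore at least $1/2$. That fraction is at most one, so it is at least $1/4$ with probability at least $1/3$. On this event $\mathcal L(B',B)\gtrsim t^2$. ∎

We also verify the claim following Definition 1. Under any $P^{jk}$, the response in regression $j$ is $\tau U_j+Z_j$, with $Z_j$ independent of the design. With probability at least $1-1/(2p)$, the following hold:

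- The sample Gram matrix of the covariates is within $O(\delta)$ of the identity entrywise.
- We have $\max_h|\langle Z_j,U_h\rangle_n|\le\lambda_1/2$.
- Every column $w$ involving a response has $\|w\|_n\lesssim\tau$ and $|\langle Z_j,w\rangle_n|\lesssim\tau\delta$.

On this event, the lasso on the covariates alone has prediction error $O(\lambda_1)$ in the norm $\|\cdot\|_n$. This is the usual bound for a one-sparse signal under a restricted eigenvalue condition (Bickel et al., 2009). Its residual thus has inner product $O(\tau\lambda_1)$ with every $w$, which is smaller than $\lambda_2$ in absolute value.

By the optimality conditions, this fit also solves the full problem, for any nonnegative group penalty. All solutions have the same residual, so all assign zero to every $w$. The same argument applies to regression $k$, and either symmetrization rule then returns zero.

### S1.4 Proof of Proposition 1

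Steps 1 and 2 of the proof of Theorem 1 use neither $v_h$ nor $\Lambda$. We check the remaining steps with the definitions (10).

Define a linear map on $p\times q$ matrices by $\mathcal A(Y)e_h=(A_0+\kappa_hA_h)Ye_h$, and define $\hat{\mathcal A}$ in the same way from the estimates. Then $\mathcal A(\Lambda)=G$. Since $|\kappa_h|\le K$,
$$|[\mathcal A(Y)-Y]_{jh}|\le\sum_{k\ne j}w_{jk}|Y_{kh}|,\qquad w_{jk}=|[A_0]_{jk}|+K\sum_{l\ge1}|[A_l]_{jk}|.$$
Assumption 2 gives $\sum_{k\ne j}w_{jk}\le1-K^{-2}$. Hence $\mathcal A^{-1}$ is bounded for both the maximum row $\ell_1$ norm and the maximum row $\ell_2$ norm. By (S4) and Assumption 4, so is $\hat{\mathcal A}^{-1}$.

The absolute row sums of $\Lambda$ are therefore $O(\tau)$. Column $h$ of $\Lambda-B_0^{-1}\Gamma$ is $-\kappa_hB_0^{-1}B_h\Lambda e_h$, so this difference has absolute row sums $O(b\tau)$. Thus $\|\mu(u)-\Lambda u\|_\infty\lesssim b\tau$ still holds.

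Now $W_h=0$ in (S1), and the comparison of $L^4$ and $L^2$ norms remains valid. Step 3 again gives $\|\pi_j\|_{L^2}\lesssim\eta$. By (S1), the off-diagonal part of $S_\Lambda(c_+)$ has norm $O(\eta)$. So does the vector of coefficients of the $U_h$, which is row $j$ of
$$\hat{\mathcal A}(\Lambda)-\hat G=\hat{\mathcal A}(\Lambda-\hat\Lambda).$$
This proves (S6). The rest of Steps 3 and 4 shows that the off-diagonal part of $S_\Lambda(\tilde B^{(j)}-B^{(j)})$ has norm $O(\eta)$ for every $j$.

It remains to replace Lemma 1. For an array of symmetric, zero-diagonal matrices, put
$$F_\Lambda(C)^2=\sum_{h<l}\|C_h\Lambda e_l+C_l\Lambda e_h\|_2^2,\qquad\|C\|^2=\sum_h\|C_h\|_F^2.$$
We have shown that $F_\Lambda(\tilde B-B)^2\lesssim p\eta^2$.

First take $\Lambda=[I,0]$. For distinct $j,k,h\le p$, the entries $x=[C_h]_{jk}$, $y=[C_k]_{jh}$ and $z=[C_j]_{kh}$ contribute
$$(x+y)^2+(x+z)^2+(y+z)^2\ge x^2+y^2+z^2.$$
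Each entry $[C_h]_{hk}$ contributes its square, because $[C_k]_{hh}=0$. Each $h>p$ contributes $\|C_h\|_F^2$. Hence $F_{[I,0]}(C)\ge\|C\|/\sqrt2$.

For any matrix $R$, we have $F_R(C)\le\sqrt2\,\|R\|_{\rm op}\|C\|$. On the restricted class, the triangle inequality therefore gives
$$F_\Lambda(C)\ge\tau\Big(\frac1{\sqrt2}-\frac{\sqrt2}4\Big)\|C\|=\frac{\tau\|C\|}{2\sqrt2},$$
which proves (7).

The lower bound proofs did not use the condition on $v_h$, so we need only check that their models lie in the restricted class. In both families of Section S1.2, only the first column of $\Lambda$ can differ from that of $\tau[I,0]$. It equals $\tau(I+R)^{-1}e_1$ for a matrix with $\|R\|_{\rm op}\le1/8$, so the difference has norm at most $\tau/7$. In Section S1.3, $B_he_h=0$ for every $h\le p$, so $\Lambda=\tau[I,0]$. ∎
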